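# Tell Me in Advance: The Price of Adapting to the Modulus of Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

The modulus of transfer of Hanneke and Kpotufe converts source excess risk into target excess risk, and the resulting rate can be attained without knowing the modulus. For essentially concave moduli this rate is nearly minimax optimal for every VC class. They ask whether other moduli permit faster rates.

We show that they do, and that the faster rates cannot in general be attained adaptively, even with one source, one hypothesis class and no label noise. We construct classes of VC dimension $d$ for which knowing which of two moduli holds is worth a factor $\Omega(d)$ in the sample size $n$, and we prove that such knowledge is never worth more than $O(d\log n)$. At equal sample sizes, the worst-case cost in risk is $\tilde\Theta(d^{(1/\rho-1)/2})$ between a transfer exponent $\rho<1$ and the absence of shift, and $\Theta(\sqrt{n/d})$ between the linear modulus and a larger one. For a fixed class of infinite VC dimension, not knowing the transfer exponent can change the power of $n$ in the rate.

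## 1 Introduction

In *transfer learning*, a classifier is trained largely on data from a source distribution $P$ and evaluated on a target distribution $Q$. The relation between the two is rarely known, so a basic question is how much a learner loses by not knowing it.

For one source and a fixed hypothesis class, existing theory suggests that very little is lost. Hanneke and Kpotufe (2024), henceforth HK, describe the relation by a *modulus of transfer* $\delta(\epsilon)$, the largest target excess risk of a hypothesis with source excess risk at most $\epsilon$. Their algorithm attains $\min\{\epsilon_Q,\delta(\epsilon_P)\}$ without knowing $\delta$, where $\epsilon_P,\epsilon_Q$ are the usual rates under $P$ and $Q$. Their Theorem 1 shows that an oracle told that $\delta\le f$ can do essentially no better, for any VC class, provided that
$$\alpha f(\epsilon)\le\kappa f(\alpha\epsilon)\quad\text{for a constant }\kappa\text{ and all }\alpha,\epsilon\in(0,1].\tag{1}$$
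Without (1), they obtain the full dependence on dimension only for a specially chosen class. Under the name of *benign moduli*, they leave open whether transfer can then be easier.

Condition (1) excludes familiar situations. It fails under *super-transfer*, where $f(\epsilon)=\epsilon^{1/\rho}$ with $\rho<1$. It also fails when the target has a margin around a decision boundary that the source covers, so that every hypothesis with small enough source error is perfect on the target.

We show that outside (1) the rate of HK can be improved by a polynomial factor, or more. However, on the classes we construct, any learner that obtains the improvement must do much worse than empirical risk minimization (ERM) under another modulus, and even when $P=Q$.

**Formal Overview of Results.** We consider noiseless classification with a class of VC dimension $d$. In this overview there are $n$ source examples and no target examples; Theorems 1–3 and 4(ii) also allow target data.

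- *Knowing the modulus is worth a factor $d$ in sample size.* We give a class on which one learner handles the step modulus $\mathbb 1\{\epsilon\ge\eta\}$ with $O(1/\eta)$ examples, and another handles the linear modulus with $O(d)$ examples. A learner that handles both needs $\Omega(d/\eta)$ (Theorem 2). Conversely, for every class, ERM with $O(d\log n)$ times more data matches every oracle (Theorem 3).

- *Benign moduli exist.* For $\rho<1$, the minimax rate can be of any order between $d/n^{1/\rho}$ and $(d/n)^{1/\rho}$, depending on the class. Adapting to two exponents below $1$ can cost a power of $d$, however close they are (Theorem 4).

- *The cost in risk can be determined in two cases.* Between exponent $\rho<1$ and no shift, its worst-case value is $d^{(1/\rho-1)/2}$ up to logarithms (Theorem 5). Between the linear modulus and a larger one, so that no super-transfer is assumed, it is $\sqrt{n/d}$ up to constants, provided $d\gtrsim\log n$ (Theorem 6).

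- *In nonparametric classes the power of $n$ changes* (Theorem 7).

**Other Related Works.** Single-source adaptation at no more than logarithmic cost has been established for VC classes with $\rho\ge1$ (Hanneke and Kpotufe, 2019), and in several other models (Kpotufe and Martinet, 2021; Cai and Wei, 2021; Chen and Feng, 2026).

The closest impossibility result is that of Hanneke, Kpotufe and Mahdaviyeh (2023). It requires a hierarchy of classes, with the learner unsure which of them transfers best. Their minimax lower bound for a fixed class leaves out $\rho<1$. The impossibility results of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) require many sources and label noise. Chakraborty and Maity (2026), whose notion of cost we use, find in parametric estimation that adaptation is nearly free with one source and can fail with two. To our knowledge, no polynomial gap was known for one source and one VC class.

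Our construction uses the secret sharing scheme of Shamir (1979); see Jafar, Asilis and Dughmi (2025) for a different use of secret sharing in a learning lower bound. Theorem 1 is a constrained risk inequality in the spirit of Brown and Low (1996). Our fast learner is necessarily improper. Large gaps between proper and improper learning are known in multiclass and robust learning (Daniely and Shalev-Shwartz, 2014; Montasser, Hanneke and Srebro, 2019), whereas in ordinary binary classification the gap is at most logarithmic.

## 2 Preliminaries

### 2.1 Basic Definitions

The domain $\mathcal X$ is countable, and a classifier is identified with the set of points it labels positive. We assume that $\mathcal X$ contains a *neutral point* $\bot$ belonging to no member of the hypothesis class $\mathcal H$. We write $d\ge1$ for the VC dimension of $\mathcal H$.

**Transfer Setting.** All pairs $(P,Q)$ are *noiseless*: both distributions are labeled by the same $h^*\in\mathcal H$. We use $P,Q$ for the marginals too, so the excess risk of any classifier is $\mathcal E_\mu(h)=\mu(h\triangle h^*)$ for $\mu\in\{P,Q\}$. A learner receives independent samples $S_P\sim P^{n_P}$ and $S_Q\sim Q^{n_Q}$, with $n_P\ge1$ and $n_Q\ge0$. It may be randomized. It is *proper* if its output always lies in $\mathcal H$. An *ERM* is a proper learner that is consistent with its data.

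For noiseless pairs, the weak and strong moduli of HK are
$$\delta(\epsilon)=\sup\{\mathcal E_Q(h):h\in\mathcal H,\ \mathcal E_P(h)\le\epsilon\},$$
$$\delta(\epsilon_1,\epsilon_2)=\sup\{\mathcal E_Q(h):h\in\mathcal H,\ \mathcal E_Q(h)\le\epsilon_1,\ \mathcal E_P(h)\le\epsilon_2\}.$$

**Definition 1 (Modulus Class).** For a nondecreasing $f:[0,\infty)\to[0,\infty)$, let $\Sigma(f)$ be the set of pairs with $\delta\le f$. Equivalently, $\mathcal E_Q(h)\le f(\mathcal E_P(h))$ for all $h\in\mathcal H$. Let $\Sigma(=)$ be the set of pairs with $P=Q$.

We write $\chi_\eta(\epsilon)=\mathbb 1\{\epsilon\ge\eta\}$ and $f_s(\epsilon)=\epsilon^s$. Thus $f_s$ corresponds to transfer exponent $\rho=1/s$, and $\Sigma(=)\subset\Sigma(f_1)$. The class $\Sigma(f)$ is also described by $\delta(\epsilon_1,\epsilon_2)\le\min\{\epsilon_1,f(\epsilon_2)\}$, so our lower bounds apply to the strong modulus as well. Constants in $\lesssim,\gtrsim,\asymp$ depend only on the exponents involved.

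### 2.2 Oracle Risk and the Cost of Adaptation

**Definition 2.** The worst-case risk of a learner $\hat h$, and the *oracle risk*, are
$$R(\hat h;f)=\sup_{(P,Q)\in\Sigma(f)}\mathbb E\,\mathcal E_Q(\hat h),\qquad M(f)=\inf_{\hat h}R(\hat h;f).$$
The *cost of adaptation* to $f$ and $g$ is
$$\mathrm{Cost}(f,g)=\inf_{\hat h}\max\left\{\frac{R(\hat h;f)}{M(f)},\frac{R(\hat h;g)}{M(g)}\right\}.$$
We use the same notation with the symbol $=$ in place of a modulus.

The following facts are standard.

**Proposition 1.** *Let $n_Q=0$ and $n=n_P\ge d$. Then $M(=)\ge d/(8n)$, and every ERM satisfies $R(\hat h;f_s)\lesssim(d\log(en/d)/n)^s$.*

*Proof.* Put mass $1/(2n)$ on each of $d$ shattered points, put the rest on $\bot$, and label the shattered points at random. Each is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$. This gives the first claim. For the second, Blumer et al. (1989) show that every ERM satisfies $\mathbb P(\mathcal E_P(\hat h)>t)\le2(2en/d)^d2^{-nt/2}$ for $t\ge8/n$. Integrate this tail and use $\mathcal E_Q(\hat h)\le\mathcal E_P(\hat h)^s$. ∎

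## 3 A Class with Benign Moduli

### 3.1 Construction

Fix integers $1\le r\le k$ and $L\ge2$. Let $\mathbb F$ be a finite field with more than $\max\{3k,L\}$ elements. Choose distinct nonzero $a_1,\dots,a_{3k}\in\mathbb F$ and a set $W\subset\mathbb F$ of size $L$. The domain is the disjoint union of $\{\bot\}$, $W$ and $Z=[3k]\times\mathbb F$. The *graph* of a polynomial $p$ is $Z_p=\{(i,p(a_i)):i\in[3k]\}$.

**Definition 3 (The Class $\mathcal G(k,r,L)$).** Consider all triples $(p,A,J)$ such that $p$ has degree at most $k$ and
$$p(0)\in W,\qquad A\subset Z_p,\qquad J\subset W\setminus\{p(0)\},\qquad|A|+|J|\le3k.$$
Each triple contributes the hypothesis $A\cup J\cup\{p(0)\}$. If $|A|\le3k-r$, it also contributes $A\cup J$. Otherwise we say that the intercept $p(0)$ is *forced*.

Every hypothesis has at most $3k+1$ elements, and each such $Z_p$ is shattered. Hence $3k\le d\le3k+1$.

**Remark 1 (Intuition).** The class has an asymmetry. Removing a forced intercept may require removing $r$ other points, while adding a point of $W$ requires removing at most one. A steep modulus therefore allows much more target mass on the intercept than on any unseen negative point of $W$. Until $k+1$ points of the graph have been seen, the intercept could be anywhere in $W$. Under a steep modulus the learner should then label all unseen points of $W$ positive. Under the linear modulus this is very costly.

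### 3.2 Two Learners

Both learners ignore the target sample. Let $V^+$ and $V^-$ be the sets of points that appear in $S_P$ with positive and negative labels.

**Algorithm 1.** Return $V^+\cup(\hat W\setminus V^-)$, with $\hat W$ chosen as follows.

> If $|V^+\cap Z|>k$, recover $p$ by interpolation and let $\hat W=\{p(0)\}$. Otherwise:
> - the *cautious* learner $\hat h_c$ takes $\hat W=\emptyset$;
> - the *bold* learner $\hat h_b$ takes $\hat W=W$ if $|V^+|\le2k$, and $\hat W=\emptyset$ if not.

Fix a triple $(p,A,J)$ that contributes $h^*$. The cautious learner is proper, since its output is contributed by $(p,A\cap V^+,J\cap V^+)$. Indeed, it omits $p(0)$ only if $|A\cap V^+|\le k$ or $p(0)\notin h^*$, and in both cases $|A\cap V^+|\le3k-r$.

**Lemma 1 (Pointwise Errors).** *Let $n=n_P$.*

*(i) The bold learner errs only on $h^*\cup W$. For each $x$ at which it can err, there are $t_x\in[0,\frac1{2k}]$ and $h\in\mathcal H$ erring at $x$ such that*
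$$\mathcal E_P(h)\le P(x)+t_x,\qquad\mathbb P(\hat h_b\text{ errs at }x)\le3e^{-n(P(x)+t_x)}.$$
*Moreover, $t_x=0$ unless $x\in W$.*

*(ii) The cautious learner errs only on $h^*\cup\{p(0)\}$. For each $x$ at which it can err, there are $t_x\in[0,\frac1{2k}]$ and $h\in\mathcal H$ erring at $x$ such that*
$$\mathcal E_P(h)\le P(x)+rt_x,\qquad\mathbb P(\hat h_c\text{ errs at }x)\le2e^{-n(P(x)+t_x)}.$$
*Moreover, $t_x=0$ unless $x=p(0)$.*

*Proof.* The locations of possible errors are clear from Algorithm 1, and neither learner errs on a point it has seen. If $h^*\triangle\{x\}\in\mathcal H$, take this hypothesis and $t_x=0$. This covers $x\in A\cup J$, an intercept that is not forced, and $x\in W\setminus h^*$ when $|A|+|J|<3k$. Two cases remain.

*Case 1: $x\in W\setminus h^*$, $x\ne p(0)$, and $|A|+|J|=3k$.* Only the bold learner can err. Let $z$ be a point of least $P$-mass in $A\cup J$. Take $t_x=P(z)\le1/(3k)$ and $h=(h^*\setminus\{z\})\cup\{x\}\in\mathcal H$. An error requires that $x$ be unseen and that $|V^+|\le2k$, so at least $k$ points of $A\cup J$ are unseen as well. Therefore
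$$k\,\mathbb P(\hat h_b\text{ errs at }x)\le\sum_{z'\in A\cup J}\mathbb P(x\text{ and }z'\text{ are unseen})\le3k\,e^{-n(P(x)+t_x)}.$$

*Case 2: $x=p(0)$ is forced.* Here $|A|>2k$, so $|J|<k$. An error by either learner requires that $x$ be unseen and that $|V^+\cap Z|\le k$. But then $|V^+|\le k+|J|\le2k$, so the bold learner labels $x$ positive. It therefore never errs at $x$.

For the cautious learner, let $j=|A|-(3k-r)\in[1,r]$. Obtain $h\in\mathcal H$ from $h^*$ by removing $x$ and the $j$ points of $A$ of least mass. Let $t_x$ be the largest of these $j$ masses, so that $\mathcal E_P(h)\le P(x)+rt_x$. The other $3k-r\ge2k$ points of $A$ each have mass at least $t_x$, whence $t_x\le1/(2k)$. An error requires that $x$ and at least half of those points be unseen. Counting as in Case 1 gives the bound $2e^{-n(P(x)+t_x)}$. ∎

Write $\Psi_f(n)=\sup_{t\ge0}f(t)e^{-nt}$, so that $\Psi_{f_s}(n)=(s/(en))^s$.

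**Proposition 2 (Oracle Upper Bounds).** *For $\mathcal G(k,r,L)$, every $f$, and $n=n_P$,*
$$R(\hat h_b;f)\le3(L+3k)\Psi_f(n),\qquad R(\hat h_b;\chi_\eta)\le3e^{-n\eta},$$
$$R(\hat h_c;f_1)\le3k/n,\qquad R(\hat h_c;f_s)\lesssim(k/n)^s\quad\text{for every }s>0.$$

*Proof.* If $(P,Q)\in\Sigma(f)$ and $h\in\mathcal H$ errs at $x$, then $Q(x)\le f(\mathcal E_P(h))$. By Lemma 1(i), each of at most $L+3k$ points thus contributes at most $3\Psi_f(n)$ to the risk of $\hat h_b$. For $f=\chi_\eta$, a contributing point has $P(x)+t_x\ge\eta$, so its error probability is at most $3e^{-n\eta}$. Averaging over $Q$ gives the second bound.

In the same way, Lemma 1(ii) gives $R(\hat h_c;f)\le6k\Psi_f(n)+2\Psi_f(n/r)$. This is at most $8k/(en)\le3k/n$ for $f_1$, and is $\lesssim(k/n)^s$ for $f_s$ with $s\ge1$. For $s<1$, properness and Jensen's inequality give $\mathbb E\,\mathcal E_Q(\hat h_c)\le(\mathbb E\,\mathcal E_P(\hat h_c))^s\le(3k/n)^s$. ∎

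### 3.3 No Learner Has Both Guarantees

**Theorem 1 (Trade-off).** *Let $\mathcal H=\mathcal G(k,r,L)$ and $\theta=1/(12\max\{n_P,k\})$. Given nondecreasing $f,g$, suppose that*
$$u=\min\left\{f(r\theta),\frac1{n_Q+1}\right\},\qquad v=\min\left\{(L-1)\min_{j\in[3k+1]}\frac{g(j\theta/2)}j,\ \frac1{n_Q+1}\right\}$$
*are positive.*

*(i) Every learner satisfies*
$$\frac{R(\hat h;f)}u+\frac{R(\hat h;g)}v\ge\frac15.$$

*(ii) If $n_Q=0$, the same holds with $R(\hat h;=)$ in place of $R(\hat h;g)$ and with $v=(L-1)/(12\max\{n_P,L\})$.*

*(iii) If $L\ge9k+4$, every proper learner satisfies $R(\hat h;f)\ge u/9$.*

The proof is in Appendix A. In cases (i) and (ii), one of the two terms is at least $1/10$, so
$$\mathrm{Cost}(f,g)\ge\frac1{10}\min\left\{\frac u{M(f)},\frac v{M(g)}\right\}.\tag{2}$$

## 4 The Cost of Adaptation

### 4.1 Cost in Sample Size

**Theorem 2 (Failure of Adaptation).** *Let $0<\eta\le1/12$, $L\ge2k/\eta+1$ and $\mathcal H=\mathcal G(k,k,L)$. For all sample sizes,*
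$$M(\chi_\eta)\le3e^{-n_P\eta},\qquad M(f_1)\le3k/n_P.$$
*Yet whenever $n_P\le k/(12\eta)$, every learner satisfies*
$$R(\hat h;\chi_\eta)+R(\hat h;f_1)\ge\frac1{5(n_Q+1)}.$$

*Proof.* The upper bounds are in Proposition 2. In Theorem 1 we have $\theta\ge\eta/k$. Hence $\chi_\eta(k\theta)=1$ and $(L-1)\theta/2\ge1$, so $u=v=1/(n_Q+1)$. ∎

**Corollary 1.** *Let $K\ge1$, $n\ge60Kk$ and $n_Q=0$. There are a class with $3k\le d\le3k+1$ and two moduli such that, with $n$ source examples, both oracle risks are at most $1/(20K)$. But every learner with at most $nk/(12\log(60K))$ source examples has risk at least $1/10$ under one of the two moduli.*

*Proof.* Apply Theorem 2 with $\eta=\log(60K)/n$, which is at most $1/12$. ∎

To come within any fixed factor of both oracles, a learner therefore needs $\Omega(d)$ times as much data. Up to a logarithm, this is the largest possible gap.

**Theorem 3 (Matching Upper Bound).** *There is a universal constant $C$ such that the following holds for every class of VC dimension $d$. Let $\Gamma\ge Cd\log(2n_P+2n_Q)$ be an integer, and let $\hat h$ be any ERM on $\Gamma n_P$ source and $\Gamma n_Q$ target examples. Then, simultaneously for all $f$,*
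$$R(\hat h;f)\le20\,M(f),$$
*where $M(f)$ is the oracle risk at sample sizes $(n_P,n_Q)$. The same holds for every class of pairs defined by an upper bound on the strong modulus.*

The proof is in Appendix B.

### 4.2 Transfer Exponents

We now compare learners at equal sample sizes.

**Theorem 4.** *Let $\mathcal H=\mathcal G(k,k,L)$ with $L>k$, and let $n=n_P\ge k$.*

*(i) If $n_Q=0$ and $s\ge1$, then $M(f_s)\asymp\min\{L,k^s\}/n^s$.*

*(ii) Let $s'>0$, $\bar s=\max\{s',1\}$ and $s>\bar s$. Set $\Lambda=k^{(s-\bar s)/2}$ and $L=\lceil k^{\bar s}\Lambda\rceil+1$. If $n_Q+1\le(n/k)^{s'}/\Lambda$, then $\mathrm{Cost}(f_s,f_{s'})\gtrsim\Lambda$.*

*Proof.* (i) For the upper bound, use the better of the two learners in Proposition 2. For the lower bound, Theorem 1 with $f=g=f_s$ gives $M(f_s)\ge\min\{u,v\}/10$, where $u\asymp(k/n)^s$ and $v\asymp\min\{L/n^s,1\}$.

(ii) Proposition 2 gives $M(f_s)\lesssim(k/n)^s/\Lambda$ and $M(f_{s'})\lesssim(k/n)^{s'}$. In Theorem 1, the minimum over $j$ is attained at $j=1$ if $s'\ge1$, and at $j=3k+1$ otherwise. In both cases it is of order $k^{-\bar s}(k/n)^{s'}$. By the condition on $n_Q$, we get $u\gtrsim(k/n)^s$ and $v\gtrsim\Lambda(k/n)^{s'}$. Apply (2). ∎

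**Remark 2 (Benign Moduli).** Take $L=9k+4$, $s>1$ and $n_Q=0$. The minimax rate is then $d/n^s$. By Theorem 1(iii), every proper learner, including the algorithm of HK, has risk $\gtrsim(d/n)^s$. No class of VC dimension $d$ has a rate faster than $d/n^s$, by Proposition 1 and Lemma 2 below.

**Remark 3 (Target Data).** Enough target labels allow validation. Choose whichever of $\hat h_b,\hat h_c$ is correct on the first target example where they disagree, and choose $\hat h_b$ if there is none. Let $a$, $b$ and $c$ be the $Q$-masses on which only $\hat h_b$, only $\hat h_c$, and both err. Given $S_P$, the expected error is at most
$$c+\frac{2ab}{a+b}+a(1-a)^{n_Q}\le2\min\{\mathcal E_Q(\hat h_b),\mathcal E_Q(\hat h_c)\}+\min\left\{\mathcal E_Q(\hat h_b),\frac1{n_Q+1}\right\},$$
with $0/0=0$. Once $n_Q\ge(n/k)^{s'}$, this learner attains both upper bounds used in the proof of Theorem 4(ii).

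A minimal requirement on a transfer procedure is that it behave well when there is no shift. The cost of this requirement can be determined up to logarithms.

**Theorem 5 (Exponent versus No Shift).** *Let $s>1$, $n_Q=0$ and $n=n_P$. Every class of VC dimension $d\le n$ satisfies*
$$\mathrm{Cost}(f_s,=)\lesssim d^{(s-1)/2}\log^s(en/d).$$
*For $\mathcal G(k,k,L)$ with $L=\lceil k^{(s+1)/2}\rceil+1$, and all $n\ge L$, we have $\mathrm{Cost}(f_s,=)\gtrsim d^{(s-1)/2}$.*

The upper bound relies on a way to repair an arbitrary oracle, proved in Appendix C.

**Lemma 2.** *Let $s\ge1$, $n_Q=0$ and $n=n_P$. For every class and every learner $\hat h$, there is a learner $\tilde h$ using the same number of examples such that*
$$R(\tilde h;f_s)\le2^sR(\hat h;f_s),\qquad R(\tilde h;=)\le4^sn^{s-1}R(\hat h;f_s).$$

*Proof of Theorem 5.* Suppose first that $M(f_s)\le d^{(s+1)/2}/n^s$. Apply Lemma 2 to a learner with risk at most $2M(f_s)$. Since $M(=)\ge d/(8n)$, the two ratios in Definition 2 are $O(1)$ and $O(d^{(s-1)/2})$. In the opposite case use ERM. By Proposition 1 its ratios are $O(d^{(s-1)/2}\log^s(en/d))$ and $O(\log(en/d))$.

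For the lower bound, Theorem 1(ii) has $u\asymp(k/n)^s$ and $v\asymp L/n$. Proposition 2 gives $M(f_s)\lesssim L/n^s$ and $M(=)\le3k/n$. Apply (2). ∎

### 4.3 Moduli without Super-Transfer

The gap does not depend on the source being more informative than the target. It already appears when the linear bound on $\delta$ is only known to hold near zero.

**Theorem 6.** *Let $n_Q=0$ and $n=n_P\ge2$. For every class of VC dimension $d\le n$ and every $f\ge f_1$,*
$$\mathrm{Cost}(f,f_1)\lesssim\sqrt{n/d}.$$
*Conversely, let $12\log n\le k\le n$, $\eta=(\log n)/n$ and $f=\max\{f_1,\chi_\eta\}$. Then $\mathcal G(k,k,\lceil\sqrt{nk}\rceil+1)$ satisfies $\mathrm{Cost}(f,f_1)\gtrsim\sqrt{n/d}$.*

*Proof.* We have $\Sigma(f_1)\subset\Sigma(f)$ and $M(f_1)\ge d/(8n)$. If $M(f)\le\sqrt{d/n}$, a learner with $R(\hat h;f)\le2M(f)$ gives the upper bound. Otherwise use ERM. Its ratio is at most $\sqrt{n/d}$ under $f$, since risks are at most $1$, and is $O(\log(en/d))$ under $f_1$.

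For the converse, $\Psi_f(n)\le1/n$. Hence Proposition 2 gives $M(f)\lesssim\sqrt{k/n}$ and $M(f_1)\le3k/n$. Since $k\theta\ge\eta$, Theorem 1 has $u=1$ and $v\gtrsim\sqrt{k/n}$. Apply (2). ∎

In particular, VC dimension $O(\log n)$ suffices for a cost of order $\sqrt{n/\log n}$.

### 4.4 Nonparametric Classes

The class in Theorem 6 depends on $n$. With infinite VC dimension, a single class and two fixed exponents give a polynomial cost at every sample size.

**Theorem 7.** *Let $s>s'>1$, $b=\min\{s',(1+s/s')/2\}>1$ and $n_Q=0$. There is a class such that, for all $n=n_P$,*
$$M(f_s)\lesssim n^{b-s},\qquad M(f_{s'})\lesssim n^{1-s'},$$
*while every learner has $R(\hat h;f_s)\gtrsim n^{s/s'-s}$ or $R(\hat h;f_{s'})\gtrsim n^{b-s'}$. Consequently, $\mathrm{Cost}(f_s,f_{s'})\gtrsim n^{b-1}$.*

The proof is in Appendix D. For example, with $s=6$ and $s'=2$ the oracle rates are $O(n^{-4})$ and $O(n^{-1})$. Any learner whose worst-case risk under $f_2$ merely tends to zero has rate no better than $n^{-3}$ under $f_6$.

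## 5 Final Remarks

We end with three open questions.

*Label Noise.* The inequalities of Theorem 1 remain valid for any larger classes of pairs, including noisy ones. The oracle upper bounds use the absence of noise, so we do not know the cost of adaptation in the agnostic setting.

*Remaining Gaps.* Corollary 1 and Theorem 3 differ by a factor $\log n$. We also do not know whether the power of $d$ in Theorem 4(ii) is the largest possible for two given exponents.

*Which Classes Are Benign.* By Theorem 4(i), VC dimension does not determine the minimax rate outside condition (1). It would be useful to find a parameter that does, and to know which common classes allow adaptation.

## A Lower Bound: Proof of Theorem 1

Draw an ordered pair $(y,y')$ of distinct points of $W$ uniformly at random. Given this pair, draw $p$ uniformly among the polynomials of degree at most $k$ with $p(0)=y$. Let $h^*=Z_p\cup\{y\}\in\mathcal H$, and put $\lambda=1/(12\max\{n_P,L\})$.

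*– Distributions.* Each of the following puts its remaining mass on $\bot$.

- $P$ has mass $\theta$ on each point of $Z_p$ and mass $\lambda$ on each point of $W\setminus\{y\}$. These masses total at most $1/4+1/12$.
- $Q_1$ has mass $u$ on $y$.
- $Q_2$ has mass $v/(L-1)$ on each point of $W\setminus\{y\}$.

None of them depends on $y'$.

*– Verifying the moduli.* Let $h\in\mathcal H$ be contributed by $(p',A',J')$. If $p'\ne p$, the two graphs share at most $k$ points, so $h$ misses at least $2k$ points of $Z_p$.

If $\mathcal E_{Q_1}(h)>0$, then $y\notin h$. Either $p'\ne p$, or $p'=p$ and $|A'|\le3k-r$. In both cases $\mathcal E_P(h)\ge r\theta$, so $\mathcal E_{Q_1}(h)=u\le f(\mathcal E_P(h))$. Thus $(P,Q_1)\in\Sigma(f)$.

Next suppose that $h$ contains exactly $j\ge1$ points of $W\setminus\{y\}$, where necessarily $j\le3k+1$. If $p'=p$, then $|J'|=j$, so $h$ misses at least $j$ points of $Z_p$. Otherwise it misses at least $2k\ge j/2$ of them. Hence
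$$\mathcal E_{Q_2}(h)=\frac{jv}{L-1}\le g(j\theta/2)\le g(\mathcal E_P(h)),$$
and $(P,Q_2)\in\Sigma(g)$.

*– Symmetry between $y$ and $y'$.* Let $E$ be the event that at most $k$ source draws fall in $Z$ and none equals $y'$. By Markov's inequality and a union bound,
$$\mathbb P(E)\ge1-3\theta n_P-\lambda n_P\ge2/3.$$

Fix a labeled sequence $\sigma$ and distinct $w,w'\in W$, and consider $\mathbb P(S_P=\sigma,\ E\mid y=w,\ y'=w')$. It vanishes unless both of the following hold:

- $\sigma$ has at most $k$ entries in $Z$, all labeled positive;
- its other entries are labeled negative and avoid both $w$ and $w'$.

In that case it is a product of factors $\theta$, $\lambda$ and $P(\bot)$ determined by $\sigma$, times the probability that $Z_p$ contains the entries of $\sigma$ lying in $Z$. Given $p(0)$, the values of $p$ at any $k$ of the $a_i$ are independent and uniform, by interpolation. So this last probability does not depend on $w$, and the whole expression is symmetric in $w$ and $w'$.

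Let $\hat h_0$ be the learner's output on $S_P$ and a target sample consisting of $n_Q$ negative copies of $\bot$. By the symmetry, $\mathbb P(E,\ y\in\hat h_0)=\mathbb P(E,\ y'\in\hat h_0)$. It follows that
$$\mathbb P(y\notin\hat h_0)+\mathbb P(y'\in\hat h_0)\ge\mathbb P(E)\ge2/3.\tag{3}$$

*– Risks.* Since $u,v\le1/(n_Q+1)$, under either $Q_1$ or $Q_2$ the target sample contains only $\bot$ with probability at least $1/e$, independently of $(p,S_P)$. Given $(p,S_P,\hat h_0)$, the point $y'$ is uniform on $W\setminus\{y\}$. Bounding suprema below by averages gives
$$R(\hat h;f)\ge\frac ue\,\mathbb P(y\notin\hat h_0),\qquad R(\hat h;g)\ge\frac ve\,\mathbb P(y'\in\hat h_0).$$
Claim (i) follows from (3) and $2/(3e)>1/5$.

If $n_Q=0$, taking $P$ itself as the target gives $R(\hat h;=)\ge(L-1)\lambda\,\mathbb P(y'\in\hat h_0)$. This proves (ii).

For a proper learner, $\mathbb P(y'\in\hat h_0)\le(3k+1)/(L-1)\le1/3$. Then (3) gives $R(\hat h;f)\ge u/(3e)\ge u/9$, which is (iii). ∎

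## B Upper Bound in Sample Size: Proof of Theorem 3

Fix a pair $(P,Q)$ in the class under consideration. Let $M$ be the oracle risk of that class at sample sizes $(n_P,n_Q)$, and let $n=n_P+n_Q$. For $h\in\mathcal H$, define
$$w(h)=(1-\mathcal E_P(h))^{n_P}(1-\mathcal E_Q(h))^{n_Q}.$$

*– Every hypothesis gives a lower bound on $M$.* Take a point $x$ on which two hypotheses disagree. Put source mass $\mathcal E_P(h)$ and target mass $\mathcal E_Q(h)$ on $x$, and the rest on $\bot$. For either label of $x$, every hypothesis has source and target risks $(0,0)$ or $(\mathcal E_P(h),\mathcal E_Q(h))$. Both of these occur for $(P,Q)$. The weak and strong moduli of the two new pairs are therefore at most those of $(P,Q)$, so both pairs belong to the class.

With probability $w(h)$, the point $x$ appears in neither sample. Averaging over its two labels gives $M\ge\mathcal E_Q(h)w(h)/2$. Hence
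$$\mathbb E\,\mathcal E_Q(\hat h)\le2M\,\mathbb E[1/w(\hat h)],$$
and it suffices to show that $\mathbb E[1/w(\hat h)]\le10$.

*– Double sampling on blocks.* We adapt the ghost sample argument of Vapnik and Chervonenkis. Split the data into $\Gamma$ independent blocks, each with $n_P$ source and $n_Q$ target examples. Then $w(h)$ is the probability that $h$ is consistent with one block.

Fix an integer $m\ge4$ and draw $(m-1)\Gamma$ further blocks. If $w(\hat h)\le1/(2m)$, then by Markov's inequality, with conditional probability at least $1/2$, $\hat h$ is consistent with at most $\Gamma$ of the new blocks. So $\mathbb P(w(\hat h)\le1/(2m))\le2\mathbb P(B)$, where $B$ is the event that some $h\in\mathcal H$ is consistent with the first $\Gamma$ blocks and with at most $2\Gamma$ blocks overall.

Condition on the blocks and permute them at random. By Sauer's lemma, $\mathcal H$ induces at most $(em\Gamma n/d)^d$ labelings of their points. Each labeling witnesses $B$ with probability at most $(2/m)^\Gamma\le m^{-\Gamma/2}$.

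For $C$ large enough, $\gamma=\Gamma/d$ satisfies $\gamma\ge8$ and $e\gamma n\le4^{\gamma/4-1}$. The number of labelings is then at most $m^{\Gamma/4}$, so $\mathbb P(B)\le m^{-\Gamma/4}\le m^{-2}$. Finally,
$$\mathbb E[1/w(\hat h)]\le8+2\sum_{m\ge4}\mathbb P\big(1/w(\hat h)\ge2m\big)\le8+4\sum_{m\ge4}m^{-2}<10.\qquad∎$$

## C Repairing an Oracle: Proof of Lemma 2

The learner $\tilde h$ keeps $2n$ initially empty slots and generates $n$ examples as follows. For each, it tosses a fair coin. On heads, it takes the next unused source example. On tails, it picks a slot uniformly at random, fills it with the next unused source example if it is empty, and takes the content of the slot. This consumes at most $n$ source examples. It then runs $\hat h$ on the generated sample.

For the analysis, fill the slots that remain empty with fresh draws from $P$. The slot contents $X_1,\dots,X_{2n}$ are i.i.d. from $P$. Conditionally on them, the generated sample is i.i.d. from
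$$P'=\frac12P+\frac1{4n}\sum_{i=1}^{2n}\mathbf 1_{X_i},$$
labeled by $h^*$, where $\mathbf 1_x$ is the point mass at $x$.

*– Risk under $f_s$.* Let $(P,Q)\in\Sigma(f_s)$ and $Q'=2^{-s}Q+(1-2^{-s})\mathbf 1_\bot$. For $h\in\mathcal H$,
$$\mathcal E_{Q'}(h)\le(\mathcal E_P(h)/2)^s\le\mathcal E_{P'}(h)^s.$$
So $(P',Q')\in\Sigma(f_s)$ for every value of the slots, and $2^{-s}\,\mathbb E\,\mathcal E_Q(\tilde h)\le R(\hat h;f_s)$.

*– Risk without shift.* Let $P$ be arbitrary. Let $Q''$ have mass $(4n)^{-s}$ on each $X_i$, counted with multiplicity, and the rest on $\bot$. If $h\in\mathcal H$ errs on $j$ slots, then
$$\mathcal E_{Q''}(h)=j(4n)^{-s}\le(j/(4n))^s\le\mathcal E_{P'}(h)^s.$$
So $(P',Q'')\in\Sigma(f_s)$, and the expected number of slots on which $\tilde h$ errs is at most $(4n)^sR(\hat h;f_s)$. At least $n$ slots were never picked, and their contents are draws from $P$ independent of $\tilde h$. That expected number is therefore at least $n\,\mathbb E\,\mathcal E_P(\tilde h)$. ∎

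## D Nonparametric Classes: Proof of Theorem 7

For $k=1,2,4,\dots$, take a copy of $\mathcal G(k,r_k,L_k)$ with $r_k=\lceil k^{1/s'}\rceil$ and $L_k=\lceil k^b\rceil+1$. Let their domains be disjoint apart from a common $\bot$. Let $\mathcal H$ consist of all unions of one hypothesis from each copy.

*– Upper bounds.* Run Algorithm 1 separately in each copy. Lemma 1 applies to each, since draws from other copies act as $\bot$, and a hypothesis can be changed in one copy alone. For $\sigma>1$ we will use
$$\sum_xP(x)^\sigma e^{-nP(x)}\le\sup_{t\ge0}t^{\sigma-1}e^{-nt}\lesssim n^{1-\sigma},\qquad\sup_{0\le t\le1/(2k)}t^\sigma e^{-nt}\lesssim\max\{n,k\}^{-\sigma}.$$

Under $f_s$, the contribution of a point $x$ to the bold learner's risk is at most
$$3(P(x)+t_x)^se^{-n(P(x)+t_x)}\lesssim P(x)^se^{-nP(x)}+t_x^se^{-nt_x}.$$
In copy $k$, at most $L_k$ points have $t_x\ne0$. Summing over powers of two and using $1<b<s$,
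$$M(f_s)\lesssim n^{1-s}+\sum_kk^b\max\{n,k\}^{-s}\lesssim n^{b-s}.$$

Under $f_{s'}$, the contribution of $x$ to the cautious learner's risk is
$$\lesssim P(x)^{s'}e^{-nP(x)}+r_k^{s'}t_x^{s'}e^{-nt_x}.$$
At most one point per copy has $t_x\ne0$, and $r_k^{s'}\lesssim k$. Hence
$$M(f_{s'})\lesssim n^{1-s'}+\sum_kk\max\{n,k\}^{-s'}\lesssim n^{1-s'}.$$

*– Lower bound.* Choose the copy with $n\le k<2n$. The restriction of $\mathcal H$ to its domain is $\mathcal G(k,r_k,L_k)$, so Theorem 1 applies with $f=f_s$, $g=f_{s'}$ and $\theta=1/(12k)$. It gives $u\asymp n^{s/s'-s}$ and, since $b\le s'$, $v\asymp n^{b-s'}$. This proves the stated alternative. The bound on the cost follows from (2) and $s/s'-b\ge b-1$. ∎
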